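\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Input thresholds for multitime\\ linear PDE systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many inputs are needed to control a multitime linear PDE system with $m\ge2$ times, $n$ states and $k<n$ inputs for each time. No path independent gramian is assumed. For smooth systems on a box, controllability can persist under all small perturbations of the input matrices if and only if $mk\ge(m-1)n$. A generic autonomous system whose drift matrices have simple spectra is controllable between some two multitimes if and only if $mk\ge(m-1)(n-1)$, with exactly two exceptions: $(m,n,k)=(2,3,1)$ and $(2,5,2)$. Below the respective threshold, a generic system admits only the zero control. If the constant input matrices are chosen optimally, a generic drift with simple spectra still needs $n^{1-1/m}$ inputs, and this many suffice, up to factors depending only on $m$.
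\end{abstract}

AMS Subject Classification: 93B05, 93C20, 35N05, 93B27.

Keywords: multitime controllability, generic controllability, number of inputs, control space.

\section{Introduction}

A multitime linear control system has the form
\begin{equation}\label{sys}
\frac{\partial x}{\partial t^\alpha}=M_\alpha(t)x+N_\alpha(t)u_\alpha(t),\qquad \alpha=\overline{1,m},
\end{equation}
with $x\in\R^n$ and $u_\alpha\in\R^k$. The inputs are not free, since they must keep the system completely integrable. For one time, a generic autonomous system is controllable with a single input \cite{LM}. We ask what replaces this fact for $m\ge2$.

Controllability of Pfaff systems was considered in \cite{Kh}, and the system (\ref{sys}) is studied in \cite{Gh} (Popov--Belevich--Hautus test), \cite{GU} (gramian and rank criteria) and \cite{GU2} (decision functional). The closest work is that of Ghiu and Udri\c ste \cite{GU}. Their criteria assume that the gramian is path independent. For constant matrices this means
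\begin{equation}\label{gram}
M_\alpha N_\beta N_\beta^\top+N_\beta N_\beta^\top M_\alpha^\top
=M_\beta N_\alpha N_\alpha^\top+N_\alpha N_\alpha^\top M_\beta^\top,\qquad\forall\alpha,\beta .
\end{equation}
Under (\ref{gram}), complete controllability is equivalent to $\rank G=n$, where $G$ has the blocks $M_1^{j_1}\cdots M_m^{j_m}N_\alpha$, $0\le j_\beta<n$ \cite[Theorem 4.2]{GU}. They also give one system, with $(m,n,k)=(3,3,1)$, which violates (\ref{gram}), has $\rank G=n$, and admits no nonzero control \cite[Example 4.2]{GU}.

If $M_1$ has simple spectrum, then $\rank G=n$ for generic input matrices, already when $k=1$. Hence a lower bound on $k$ limits how far the rank criterion can be extended beyond (\ref{gram}). We find the exact range in which the criterion is generically correct, and we show that the behaviour of the example is generic when $mk<(m-1)(n-1)$.

Section 2 describes the trajectories. Section 3 proves that $mk\ge(m-1)n$ is the threshold for controllability that is stable under smooth time-dependent perturbations, on a box. Section 4 proves the threshold $mk\ge(m-1)(n-1)$, with its two exceptions, for generic autonomous systems with simple spectra. Section 5 gives a lower bound valid for all constant input matrices when the joint eigenvalues of the drift are distinct, and a construction which matches it in order for generic drifts. Section 6 contains comments.

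\section{Trajectories of a controlled PDE system}

Throughout, $m\ge2$, the set $D\subseteq\R^m$ is open and convex, and $\partial_\alpha=\partial/\partial t^\alpha$. Repeated indices are not summed, and $z\cdot t=\sum_\alpha z_\alpha t^\alpha$. We write $t_0<t$ if $t_0^\alpha<t^\alpha$ for all $\alpha$. The coefficients are smooth, and the {\it drift} $M=(M_\alpha)$ satisfies
$$\partial_\beta M_\alpha+M_\alpha M_\beta=\partial_\alpha M_\beta+M_\beta M_\alpha .$$
Thus the homogeneous system has a fundamental matrix $\chi(t,t_0)$. Its solutions are called {\it free motions}.

As in \cite{GU}, a {\it control} is a $\mathcal C^1$ family $(u_\alpha)$ for which (\ref{sys}) is completely integrable. By \cite[Theorem 3.1]{GU} and the equality of mixed derivatives, this holds exactly when (\ref{sys}) has a $\mathcal C^2$ solution on $D$. Such solutions are called {\it trajectories}.

\begin{definition}
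The controllability space is
$$\V(t_0,t)=\{\chi(t_0,t)x(t)-x(t_0)\mid x\mbox{ is a trajectory}\}.$$
The system is controllable from $t_0$ to $t$ if $\V(t_0,t)=\R^n$. It is completely controllable if this holds for all $t_0<t$ in $D$.
\end{definition}

Controllability from $t_0$ to $t$ means that the pairs $(x(t_0),x(t))$ fill $\R^{2n}$.

Suppose that each $N_\alpha$ has constant rank. Choose a smooth matrix $C_\alpha$ with independent rows and $\ker C_\alpha=\im N_\alpha$. The trajectories are then the $\mathcal C^2$ solutions of
\begin{equation}\label{elim}
C_\alpha(\partial_\alpha-M_\alpha)x=0,\qquad\alpha=\overline{1,m},
\end{equation}
since $u_\alpha$ is recovered with the pseudoinverse of $N_\alpha$.

For constant matrices we also use {\it complex trajectories}, whose real and imaginary parts are trajectories. We need the following result \cite[Section 7.6]{Ho}.

\begin{theorem}[Ehrenpreis, Malgrange]\label{EM}
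On a convex open set, every smooth solution of a homogeneous linear PDE system with constant coefficients is a locally uniform limit of sums of solutions $p(t)e^{z\cdot t}$, where $p$ is a vector polynomial and $z\in\CC^m$.
\end{theorem}

By mollification, the same holds for $\mathcal C^2$ solutions on every convex open set relatively compact in $D$.

\begin{proposition}\label{family}
Let the matrices be constant. Let $W$ be an irreducible complex variety, and let $v$ and $z$ be rational maps from $W$ to $\CC^n$ and $\CC^m$ such that $ve^{z\cdot t}$ is a complex trajectory at a general point of $W$. If the components of $v$ are linearly independent functions and $z\cdot(t_1-t_0)$ is not constant, then the system is controllable from $t_0$ to $t_1$.
\end{proposition}

\begin{proof}
Suppose that $\xi^\top x(t_1)=\eta^\top x(t_0)$ for all trajectories, and put $f=z\cdot(t_1-t_0)$. Then $e^f\xi^\top v=\eta^\top v$ on $W$. If $\xi\ne0$, then $e^f$ is rational. This is impossible: on the smooth projective model of a general curve in $W$, the function $f$ has a pole, where $e^f$ has an essential singularity. Hence $\xi=0$, and then $\eta=0$.
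\end{proof}

\section{Inputs of a nonautonomous PDE system}

In this section and the next, $1\le k<n$ and $c=n-k$. Here we fix the drift and give the space of smooth families $N=(N_\alpha)$ the Whitney $\mathcal C^\infty$ topology, in which residual sets are dense.

For a fixed $t_*\in D$, the substitution $x=\chi(t,t_*)\tilde x$ replaces $M_\alpha$ by $0$ and $N_\alpha$ by $\chi(t_*,t)N_\alpha$. This is a homeomorphism of the space of families $N$. We therefore take $M=0$ in both proofs below.

The first proof is a count of jets, in the spirit of Gromov's treatment of generic differential operators \cite[2.3.8]{Gr}. Since trajectories are only $\mathcal C^2$, we convert the count into an identity between operators.

\begin{proposition}\label{none}
If $mk<(m-1)n$, then for a residual set of smooth $N$ the only control is $u=0$.
\end{proposition}

\begin{proof}
The hypothesis says that $mc>n$. Fix an integer $r$, put $b=\binom{r+m}{m}$, and let $I\subseteq\{1,\dots,m\}$ be nonempty. Let $\Sigma_I$ be the set of $r$-jets of $N$ at the origin for which there are an $(r+1)$-jet $x$, depending only on the $t^\alpha$ with $\alpha\in I$, and $r$-jets $u_\alpha$ such that
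$$\partial_\alpha x(0)\ne0,\qquad \partial_\alpha x=N_\alpha u_\alpha\ \mbox{ as $r$-jets},\qquad\forall\alpha\in I.$$
Here $u_\alpha(0)\ne0$. So, for fixed $x$ and $u$, these equations impose $|I|nb$ independent affine conditions on the jet of $N$. Subtracting the number of parameters in $u$ and $x$, we see that the semialgebraic set $\Sigma_I$ has codimension at least
$$|I|\,c\binom{r+m}{m}-n\binom{r+1+|I|}{|I|}.$$
This tends to infinity with $r$. For $|I|<m$ the first term has higher degree in $r$, and for $|I|=m$ we use $mc>n$.

Fix $r$ so that all these codimensions exceed $m$. By Thom's transversality theorem \cite{GG}, for a residual set of $N$ the $r$-jet at every point avoids all the $\Sigma_I$, and all $N_\alpha$ have rank $k$ on a dense open set. Take such an $N$, and a ball on which these ranks are $k$.

On the ball put $Px=(C_\alpha\partial_\alpha x)_\alpha$. Let $\Pi_q(t)$ be the matrix taking the $(q+1)$-jet of $x$ at $t$ to the $q$-jet of $Px$. Let $\Pi_{q,\alpha}(t)$ be this matrix together with the rows which give $\partial_\alpha x(t)$. By Baire's theorem, there is a dense set of points at which each of these countably many matrices has locally constant rank. Fix such a point $s$, and put
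$$I=\{\alpha\mid \rank\Pi_{q,\alpha}(s)>\rank\Pi_q(s)\mbox{ for all }q\}.$$
If $\alpha\notin I$, then for some $q$ the added rows are smooth combinations of the rows of $\Pi_q$ near $s$. In other words,
\begin{equation}\label{left}
\partial_\alpha=L_\alpha P\quad\mbox{near }s,
\end{equation}
where $L_\alpha$ is a differential operator with smooth coefficients.

Take $q\ge r$ which exceeds the orders of all these $L_\alpha$ by at least $r$. By (\ref{left}), the $(r+1)$-jet of any element of $\ker\Pi_q(s)$ is independent of $t^\alpha$ for $\alpha\notin I$. By the definition of $I$, a general element has $\partial_\alpha x(s)\ne0$ for all $\alpha\in I$. If $I$ were nonempty, the $r$-jet of $N$ at $s$ would thus lie in $\Sigma_I$. Hence $I$ is empty.

The identities (\ref{left}) also hold on distributions, so every trajectory is constant near $s$. Such points are dense in $D$. At each of them $N_\alpha u_\alpha=0$ and $N_\alpha$ is injective. By continuity, $u=0$.
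\end{proof}

For the converse we reduce (\ref{elim}) to a system of the type solved by Darboux \cite{Da}. A {\it box} is a product of intervals.

\begin{proposition}\label{darboux}
Let $D$ be a box. Suppose that, at every point, all $N_\alpha$ have rank $k$ and the sum of the spaces $(\im N_\alpha)^\perp$ is direct. Then the system is completely controllable.
\end{proposition}

\begin{proof}
The $mc$ rows of $C_1,\dots,C_m$ are independent everywhere. Since $D$ is contractible, we can add smooth rows to $C_1$ so that the stacked matrix $C$ is invertible. Solutions of the enlarged system $C_\alpha\partial_\alpha x=0$ are still trajectories. For $y=Cx$, with blocks $y_\alpha=C_\alpha x$, this system reads
$$\partial_\alpha y_\alpha=A_\alpha y,\qquad A_\alpha=(\partial_\alpha C_\alpha)C^{-1}.$$
Fix $t_0<t_1$. For any smooth $g=(g_\alpha)$ with $g_\alpha$ independent of $t^\alpha$, we solve
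\begin{equation}\label{volt}
y=g+Ky,\qquad (Ky)_\alpha(t)=\int_{t_0^\alpha}^{t^\alpha}(A_\alpha y)(t^1,\dots,s,\dots,t^m)\,\mbox{d}s,
\end{equation}
where $s$ is in position $\alpha$. On a compact box $Q\subset D$ containing $t_0$ and $t_1$, equip $\mathcal C^p(Q)$ with the norm
$$\max_{|a|\le p}\ \theta^{|a|}\sup_{t\in Q}e^{-\rho\sum_\beta|t^\beta-t_0^\beta|}\,|\partial^ay(t)|,\qquad 0<\theta<1 .$$
In $\partial^a(Ky)_\alpha$, either the integral remains and gives a factor $1/\rho$, or it cancels one derivative and gives a factor $\theta$. So $K$ is a contraction for large $\rho$ and small $\theta$. As $p$ and $Q$ are arbitrary, (\ref{volt}) has a unique smooth solution on $D$. With $p=0$, the same estimate holds for bounded Borel functions on $Q$.

Let $\varphi$ be a smooth compactly supported function on $\R^{m-1}$ with $\varphi(0)=1$. For $w=(w_\alpha)\in\R^n$, let $y^\varepsilon$ be the solution with
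$$g_\alpha^\varepsilon(t)=\varphi\big((t^\beta-t_1^\beta)_{\beta\ne\alpha}/\varepsilon\big)\,w_\alpha .$$
For small $\varepsilon$ we have $y^\varepsilon(t_0)=g^\varepsilon(t_0)=0$.

Let $\ell_\alpha$ be the line through $t_1$ in direction $\alpha$. As $\varepsilon\to0$, the function $g^\varepsilon_\alpha$ tends boundedly and pointwise to the function $g_\alpha^0$ equal to $w_\alpha$ on $\ell_\alpha$ and to zero elsewhere. By dominated convergence in the series $\sum_jK^jg^\varepsilon$, the functions $y^\varepsilon$ tend pointwise on $Q$ to the bounded solution $y^0$ of $y^0=g^0+Ky^0$.

This solution is explicit, because a line in direction $\alpha$ meets $\ell_\beta$, $\beta\neq\alpha$, in at most one point. The block $y_\alpha^0$ vanishes off $\ell_\alpha$. On $\ell_\alpha$ it solves the linear ODE given by the diagonal block of $A_\alpha$, with value $w_\alpha$ at $t^\alpha=t_0^\alpha$. Thus the linear map $w\mapsto y^0(t_1)$ is invertible, and so is $w\mapsto y^\varepsilon(t_1)$ for small $\varepsilon$.
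\end{proof}

The hypothesis of Proposition \ref{darboux} defines an open set of families $N$. This set is nonempty when $mc\le n$. Together, the two propositions give the first threshold.

\begin{theorem}\label{thmA}
Let $D$ be a box, $m\ge2$ and $1\le k<n$, and fix a smooth drift.

$i)$ If $mk\ge(m-1)n$, the system is completely controllable for a nonempty open set of smooth $N$.

$ii)$ If $mk<(m-1)n$, then for a residual set of smooth $N$ we have $\V(t_0,t)=\{0\}$ for all $t_0,t$.
\end{theorem}

\section{Generic inputs of an autonomous PDE system}

From now on the matrices are constant, so the $M_\alpha$ commute.

\begin{definition}
A drift is simple if every $M_\alpha$ has $n$ distinct complex eigenvalues.
\end{definition}

In a simple drift each $M_\alpha$ is a unique polynomial of degree less than $n$ in $M_1$. The entries of $M_1$ and the coefficients of these polynomials identify the simple drifts with a Zariski open subset of an affine space. {\it Generic} means outside a proper algebraic subset. A generic property of complex parameters is also generic for real ones, so we may argue over $\CC$.

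We denote the common eigenvectors by $v_1,\dots,v_n$ and their joint eigenvalues by $\lambda_1,\dots,\lambda_n\in\CC^m$. We put
$$e=mk-(m-1)(n-1)=n-1-m(c-1).$$

\begin{definition}
Let $C_\alpha,E_\alpha$ be complex $c_\alpha\times n$ matrices, with $c_\alpha\ge1$. Their characteristic scheme $W\subseteq X=\PP^{n-1}\times(\PP^1)^m$ is given by
\begin{equation}\label{char}
(p_\alpha C_\alpha-q_\alpha E_\alpha)v=0,\qquad\alpha=\overline{1,m},
\end{equation}
where $[v]\in\PP^{n-1}$ and $z_\alpha=p_\alpha/q_\alpha\in\PP^1$.
\end{definition}

For the system (\ref{elim}) we take $c_\alpha=c$ and $E_\alpha=C_\alpha M_\alpha$. The points of $W$ with $z\in\CC^m$ then correspond to the complex trajectories $ve^{z\cdot t}$. Among them are the $n$ {\it free points} $([v_i],\lambda_i)$.

\begin{proposition}\label{conn}
If $W$ has the expected dimension $n-1-\sum_\alpha(c_\alpha-1)$, and this number is positive, then $W$ is connected.
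\end{proposition}

\begin{proof}
The Koszul complex of (\ref{char}) resolves $\mathcal O_W$. Its $j$-th term $F_j$ is a sum of line bundles $\mathcal O(-j;-j_1,\dots,-j_m)$ with $0\le j_\alpha\le c_\alpha$ and $\sum j_\alpha=j$. Let $j\ge1$, and let $r$ be the number of nonzero $j_\alpha$. By the K\"unneth formula, such a bundle can have cohomology only in degree $n-1+r$. But
$$j\le r+\sum_\alpha(c_\alpha-1)<r+n-1 .$$
Hence $H^j(X,F_j)=0$ for all $j\ge1$, and $H^0(\mathcal O_X)\to H^0(\mathcal O_W)$ is onto.
\end{proof}

\begin{proposition}\label{smooth}
Fix a simple drift, and let $C=(C_\alpha)$ be generic. If $e<0$, then $W$ is reduced and consists of the free points. If $e\ge0$, then $W$ is smooth of pure dimension $e$. Its subsets $\{z_\alpha=\infty\}$ and $\{z_\alpha=z_\beta=\infty\}$, $\alpha\ne\beta$, are empty or have dimensions $e-1$ and $e-2$, respectively.
\end{proposition}

\begin{proof}
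Suppose that $[v]$ is none of the $[v_i]$. Then all vectors $(p_\alpha-q_\alpha M_\alpha)v$ are nonzero, and (\ref{char}) imposes $mc$ independent linear conditions on $C$. Since $\dim X-mc=e$, generic smoothness gives all the assertions on this open part of $X$.

Generically $C_\alpha v_i\ne0$, so the only point of $W$ over $[v_i]$ is the free point. Its tangent space consists of the pairs $(w,a)\in(\CC^n/\CC v_i)\oplus\CC^m$ with
$$C_\alpha\big((\lambda_{i,\alpha}-M_\alpha)w+a_\alpha v_i\big)=0,\qquad\alpha=\overline{1,m}.$$
If $w=0$, these equations force $a=0$. If $w\ne0$, all the vectors in parentheses are nonzero, and we again have $mc$ independent conditions on $C$. The point $[w,a]$ varies in $\PP^{n+m-2}$. So, for generic $C$, the tangent space has dimension at most $\max(e,0)$. Every component of $W$ has dimension at least $e$, which completes the proof.
\end{proof}

\begin{proposition}\label{finite}
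If $W$ is finite and reduced, then the functions $ve^{z\cdot t}$, one for each point of $W$ with $z\in\CC^m$, form a basis of the complex trajectories.
\end{proposition}

\begin{proof}
The fibres of $W$ over $z$ are linear spaces, so distinct points of $W$ have distinct $z$. In particular these functions are independent.

Suppose that $p(t)e^{z\cdot t}$ is a solution with $\deg p\ge1$. Applying operators $\partial_\beta-z_\beta$, we may assume that $\deg p=1$. Applying them once more shows that $p=w+(a\cdot t)v$, with $([v],z)\in W$ and $a\ne0$. Then (\ref{elim}) says that $(w,a)$ is a nonzero tangent vector to $W$, which is impossible. Since finite dimensional spaces are closed, Theorem \ref{EM} gives the conclusion.
\end{proof}

\begin{proposition}\label{position}
Let $e=0$. For a generic pair $(M,C)$ with $M$ simple, $W$ consists of $c^m$ reduced points with $z\in\CC^m$, and any $n$ of their vectors $v$ are linearly independent.
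\end{proposition}

\begin{proof}
Here $n-1=m(c-1)$, so $c\ge2$. First let $(C,E)$ be generic, without requiring $E_\alpha=C_\alpha M_\alpha$. Then $W$ is finite and reduced, it lies over $\CC^m$, and its vectors $v$ span $\CC^n$. Indeed, these conditions are open, and Proposition \ref{smooth} provides an example. Let $h,a_1,\dots,a_m$ be the hyperplane classes of the factors of $X$. The number of points is the coefficient of $h^{n-1}a_1\cdots a_m$ in $\prod_\alpha(h+a_\alpha)^c$, which is $c^m$.

Omit one scalar equation with $\alpha=1$. The remaining equations define a curve $W'$. It is smooth by Bertini's theorem and connected by Proposition \ref{conn}, hence irreducible.

The projection $W'\to\PP^{n-1}$ is injective. Otherwise two points with the same $[v]$ differ in some $z_\alpha$. The $\alpha$-th group of equations then holds for every $z_\alpha$, so $W'$ is a line on which $[v]$ is constant. This contradicts the spanning property.

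Thus $W'$ maps birationally onto a curve in the Segre embedding of $\PP^{n-1}\times\PP^1$, by $([v],z_1)$, and $W$ is a general hyperplane section of that curve. The monodromy group of a general hyperplane section of an irreducible complex curve is the full symmetric group \cite[Chapter III, \S1]{ACGH}. So the variety of transverse hyperplanes with $n$ marked distinct intersection points is irreducible. Some $n$ vectors of $W$ are independent. Therefore the dependent $n$-tuples form a proper closed subset, which does not dominate the space of hyperplanes.

We have shown that the stated property holds on a nonempty Zariski open set of pairs $(C,E)$. Take such a pair and $n$ points $([v_i],\lambda_i)$ of its scheme. Define $M_\alpha v_i=\lambda_{i,\alpha}v_i$. Then $E_\alpha=C_\alpha M_\alpha$. A small change of the $\lambda_i$ makes $M$ simple and keeps $(C,CM)$ in the open set. Hence the property is generic for $(M,C)$.
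\end{proof}

\begin{theorem}\label{thmB}
Let $m\ge2$ and $1\le k<n$, and let the matrices be constant.

$i)$ Suppose that $mk<(m-1)(n-1)$. For every simple drift and generic $N$, the only control is $u=0$.

$ii)$ Suppose that $mk>(m-1)(n-1)$. For every simple drift and generic $N$, the system is controllable from $t_0$ to $t$ whenever $t_0\ne t$.

$iii)$ Suppose that $mk=(m-1)(n-1)$. For a generic pair $(M,N)$ with $M$ simple, the space of controls has dimension $(n-k)^m-n$. If $(m,n,k)$ is $(2,3,1)$ or $(2,5,2)$, the system is not controllable between any two multitimes. In all other cases it is controllable from $t_0$ to $t$ whenever $t-t_0$ lies outside a proper analytic subset of $\R^m$.
\end{theorem}

\begin{proof}
The scheme $W$ depends on $C$ only through the spaces $\ker C_\alpha=\im N_\alpha$. So the preceding propositions apply to generic $N$.

$i)$ By Propositions \ref{smooth} and \ref{finite}, every trajectory is a free motion. Since the $N_\alpha$ are injective, $u=0$.

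$ii)$ By Propositions \ref{smooth} and \ref{conn}, $W$ is smooth and irreducible. It contains the free points, so its vectors $v$ span $\CC^n$ and no $z_\alpha$ is constant. Let $\tau=t-t_0$, and choose $\alpha$ with $\tau^\alpha\ne0$. Since $W$ is projective, $z_\alpha$ has a nonempty divisor of poles. At a general point of this divisor the other $z_\beta$ are finite, by Proposition \ref{smooth}. Hence $z\cdot\tau$ is not constant, and Proposition \ref{family} applies.

$iii)$ By Propositions \ref{finite} and \ref{position}, the trajectories form a space of dimension $c^m$. The controls are the trajectories modulo free motions, so they form a space of dimension $c^m-n$. Controllability requires
$$c^m\ge2n=2m(c-1)+2 .$$
For $m=2$ and $c\ge2$ this fails exactly when $c=2$ or $c=3$, which gives the two exceptions. For $m\ge3$ it always holds, because
$$c^m\ge1+m(c-1)+\binom m2(c-1)^2+(c-1)^m\ge2m(c-1)+2 .$$

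Suppose that $c^m\ge2n$, and take $2n$ points $([w_j],\zeta_j)$ of $W$. Consider the entire function
$$F(\tau)=\det\begin{pmatrix}w_1&\cdots&w_{2n}\\ e^{\zeta_1\cdot\tau}w_1&\cdots&e^{\zeta_{2n}\cdot\tau}w_{2n}\end{pmatrix}.$$
The system is controllable from $t_0$ to $t$ if $F(t-t_0)\ne0$. By Laplace expansion, $F$ is a linear combination of the functions $\exp\sum_{j\in J}\zeta_j\cdot\tau$, with $|J|=n$. All its coefficients are nonzero, by Proposition \ref{position}.

The $\zeta_j$ are distinct, so there is $\tau\in\CC^m$ for which the numbers $\zeta_j\cdot\tau$ have distinct real parts. As $\rho\to+\infty$, exactly one term of $F(\rho\tau)$ dominates. Hence $F$ is not identically zero on $\CC^m$, nor on $\R^m$.
\end{proof}

\begin{example}
With scalar inputs and $n\ge3$, a generic autonomous system with simple drift is not controllable, for any $m\ge2$. With $(m,n,k)=(3,2,1)$ it is completely controllable, but by Proposition $\ref{none}$ an arbitrarily small time-dependent change of $N$ destroys all nonzero controls.
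\end{example}

\section{Optimal inputs of an autonomous PDE system}

Special input matrices can do better than generic ones. We now bound how much better. The lower bound rests on a rank inequality. Its proof uses the classical linearization of a polynomial by generalized Clifford matrices (see \cite{BH}), which we recall in full.

\begin{proposition}\label{lip}
Let $A_1,\dots,A_m$ be commuting operators on a complex vector space $\mathcal S$, and let $T:\mathcal S\to\CC^n$ be linear. Suppose that all the maps $TA_\alpha-M_\alpha T$ take values in a subspace $B$. Then, for every polynomial $p$ of degree at most $d$, where $d\ge1$,
$$\rank\big(Tp(A)-p(M)T\big)\le d\dim B .$$
\end{proposition}

\begin{proof}
There is a square matrix $L(z)$ with entries of degree at most one such that $L(z)^d=p(z)I$. For a product of $d$ affine functions, take the cyclic shift having these functions as weights. For a sum $p'+p''$ whose terms have matrices $L'$ and $L''$, take
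$$L=L'\otimes I\otimes U+I\otimes L''\otimes V .$$
Here $U,V$ are $d\times d$ matrices with $U^d=V^d=I$ and $UV=\omega VU$, where $\omega$ is a primitive $d$-th root of unity. The mixed terms of $L^d$ cancel by the Gaussian binomial theorem. Every polynomial of degree at most $d$ is a sum of such products, so $L$ exists.

Let $r$ be the size of $L$. Put $T'=I_r\otimes T$ and $R=T'L(A)-L(M)T'$. The map $R$ takes values in $\CC^r\otimes B$. Since both tuples commute,
$$I_r\otimes\big(Tp(A)-p(M)T\big)=T'L(A)^d-L(M)^dT'=\sum_{j=0}^{d-1}L(M)^jR\,L(A)^{d-1-j}.$$
The right side has rank at most $dr\dim B$. We divide by $r$.
\end{proof}

\begin{definition}
For a finite set $S\subset\CC^m$, let $d(S)$ be the least $d$ such that every function on $S$ is the restriction of a polynomial of degree less than $d$.
\end{definition}

The ideal $I(S)$ is generated in degree at most $d(S)$. Indeed, let $\ell_s$, $s\in S$, be Lagrange polynomials of degree less than $d(S)$. The polynomials $1-\sum_s\ell_s$ and $(z_\alpha-s_\alpha)\ell_s$ belong to $I(S)$. The quotient by the ideal which they generate is spanned by the $\ell_s$, so that ideal is $I(S)$.

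The construction in the next theorem uses Cauchy kernels of a line bundle without cohomology. This device comes from the theory of commuting operators and determinantal representations of curves \cite{LKMV}, \cite{SV}.

\begin{theorem}\label{thmC}
Let the constant drift have $n$ distinct joint eigenvalues, forming a set $S\subset\CC^m$, and let $d=d(S)$.

$i)$ For all constant $n\times k$ matrices $N_\alpha$ and all $t_0,t$,
$$\dim\V(t_0,t)\le m(m+2)\,d\,k .$$

$ii)$ There are real constant matrices $N_\alpha$, with $k\le2(d+m+1)^{m-1}$, for which the system is controllable from $t_0$ to $t$ whenever $t_0\ne t$.

$iii)$ For a generic simple drift, the least $k$ for which some constant $N$ gives a completely controllable system lies between $a_mn^{1-1/m}$ and $b_mn^{1-1/m}$, where $a_m,b_m>0$ depend only on $m$.
\end{theorem}

\begin{proof}
$i)$ Translate so that $t_0=0$. By Theorem \ref{EM}, the complexification of $\V(0,t)$ is produced by finitely many solutions of the form polynomial times exponential. They and their derivatives span a finite dimensional space $\mathcal S$ of complex trajectories. On $\mathcal S$ put $A_\alpha=\partial_\alpha$ and $Tx=x(0)$. Proposition \ref{lip} applies with $B$ the complex span of the columns of all $N_\alpha$, so $\dim B\le mk$.

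Write $\Delta_p=Tp(A)-p(M)T$. Choose a polynomial $f$ with $f(A)=e^{t\cdot A}$ and $f(M)=e^{t\cdot M}$. Then $\Delta_fx=x(t)-e^{t\cdot M}x(0)$, so $\dim\V(0,t)=\rank\Delta_f$.

The ideal $I(S)$ has $m+1$ generators $p_1,\dots,p_{m+1}$ of degree at most $d$. Indeed, $m$ general elements of $I(S)$ of degree at most $d$ have finitely many common zeros, and have independent differentials at the points of $S$. One more general element is nonzero at their other common zeros.

Write $f=p_0+\sum_{j=1}^{m+1}p_jg_j$ with $\deg p_0<d$. The drift is diagonalizable, so $p_j(M)=0$ for $j\ge1$. Hence
$$\Delta_f=\Delta_{p_0}+\sum_{j=1}^{m+1}\Delta_{p_j}\,g_j(A).$$
Each of these $m+2$ terms has rank at most $dmk$.

$ii)$ Add at most $m$ points to $S$ to obtain a set $S'$ which lies in no affine hyperplane. By the remark on generators, each added point raises $d(\cdot)$ by at most one. So $I(S')$ is generated in degree at most $d+m$, and its elements of degree at most $d+m+1$ embed $\CC^m\setminus S'$ in a projective space.

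By Bertini's theorem, $m-1$ general such elements cut out an irreducible curve in $\CC^m\setminus S'$. Their common zero set in $\CC^m$ has no isolated points, so the closure $\Gamma$ of this curve contains $S'$. Its degree $\delta$ is at most $(d+m+1)^{m-1}$.

Let $W$ be the smooth projective model of $\Gamma$, of genus $g$. Let $H$ be the divisor of degree $\delta$ cut out by the hyperplane at infinity. Choose a point $q_s\in W$ over each $s\in S$. Write $\mathcal L(\cdot)$ for Riemann--Roch spaces, and choose a divisor $Z$ of degree $g-1$ with $\mathcal L(Z)=0$. Then $\dim\mathcal L(Z+Y)=\deg Y$ for every effective divisor $Y$.

Let $\varphi_s$ span $\mathcal L(Z+q_s)$. These functions are independent, because only $\varphi_s$ exceeds the pole order allowed by $Z$ at $q_s$. Moreover,
$$(z_\alpha-s_\alpha)\varphi_s\in\mathcal L(Z+H),\qquad\dim\mathcal L(Z+H)=\delta .$$
Let $\psi$ be a column whose entries form a basis of $\mathcal L(Z+H)$. Put $v=\sum_s\varphi_sv_s$, where $v_s$ is an eigenvector belonging to $s$. Then
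$$(z_\alpha-M_\alpha)v=\widehat N_\alpha\psi$$
for constant complex $n\times\delta$ matrices $\widehat N_\alpha$.

Let $N_\alpha$ have as columns the real and imaginary parts of the columns of $\widehat N_\alpha$. Then $k=2\delta$, and $ve^{z\cdot t}$ is a complex trajectory at a general point of $W$. Since $\Gamma$ lies in no hyperplane, Proposition \ref{family} applies to any two distinct multitimes.

$iii)$ For a generic simple drift, $d-1$ is the least $j$ with $\binom{j+m}{m}\ge n$. Hence $d\le(m!\,n)^{1/m}+1$, and the bounds follow from $i)$ and $ii)$.
\end{proof}

\begin{example}
The order $n^{1-1/m}$ is also attained by systems which satisfy $(\ref{gram})$. Take $S=\{1,\dots,q\}^m$, $n=q^m$ and $M_\alpha=\mbox{\rm diag}(s_\alpha)_{s\in S}$.
\end{example}

Let $P$ have the entries $P_{s,s'}=\prod_\beta(s_\beta+s'_\beta)^{-1}$. The matrix $M_\alpha P+PM_\alpha$ is the Kronecker product of one $q\times q$ matrix of ones and $m-1$ positive definite Cauchy matrices. It therefore equals $N_\alpha N_\alpha^\top$ for a real matrix $N_\alpha$ with $k=q^{m-1}$ columns. Both sides of (\ref{gram}) have the entries $(s_\alpha+s'_\alpha)(s_\beta+s'_\beta)P_{s,s'}$.

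No row of $N_1$ vanishes, and the polynomials in $M$ give all diagonal matrices, so $\rank G=n$. By \cite[Theorem 4.2]{GU}, the system is completely controllable with $k=n^{1-1/m}$. On the other hand, $d(S)\le mq$. By Theorem \ref{thmC}, every controllable autonomous system with this drift has
$$k\ge\frac{n^{1-1/m}}{m^2(m+2)} .$$

\section{Comments}

For fixed $m\ge2$ and a generic simple drift, three numbers which all equal one in single-time theory become different. The condition $\rank G=n$ needs one input. Controllability with the best constant input matrices needs about $n^{1-1/m}$ inputs. Controllability with generic constant input matrices needs $\lceil(1-1/m)(n-1)\rceil$ inputs, for $n\geq2$, and one more when $m=2$ and $n\in\{3,5\}$.

These results show how far the path independence hypothesis of \cite{GU} can be relaxed. For simple drifts and $mk>(m-1)(n-1)$, it is generically unnecessary. For simple drifts and $mk<(m-1)(n-1)$, no condition which holds on a nonempty open set of constant input matrices can replace it. For smooth nonautonomous systems the same obstruction holds whenever $mk<(m-1)n$.

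Some questions are not settled here. In the case $mk=(m-1)(n-1)$ we obtain controllability only for almost all pairs of multitimes. Theorem \ref{thmA}$\,i)$ gives an open set of controllable systems, and we do not claim that it is dense. The best constants in Theorem \ref{thmC} are not determined.

\end{document}
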